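# Topology Selection for Network Tomography: A Cube-Root Approximation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A dynamic network spends known fractions of its lifetime in each of $N$ topologies. We want the fewest monitors that keep its additive link metrics identifiable for a fraction $\tau$ of the time. He et al. gave a logarithmic approximation for $\tau=1$ and two heuristics for $\tau<1$. We show that the approximation threshold of this problem is $N^{1/3}$. Assuming the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $N^{1/3-\varepsilon}$, for any fixed $\varepsilon>0$ and any fixed rational $\tau\in(0,1)$. This holds even if every topology is a disjoint union of cliques. Conversely, we give a deterministic polynomial-time $O(N^{1/3}\log^3N)$-approximation for arbitrary topologies and time fractions, whereas both earlier heuristics have worst-case ratio $\Omega(N)$.**

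## I. Introduction

Network tomography recovers the metrics of individual links from measurements on paths between *monitors*. Whether the recovery is unique depends on where the monitors are. For one topology, a smallest sufficient placement can be found in linear time [3]. For a list of predicted topologies, He et al. [1], [2] reduced the task to a generalized hitting set problem, proved it NP-hard, and obtained a logarithmic approximation.

Planning for every topology can be wasteful, since a rare topology may need many monitors. He et al. therefore also formulated the *topology selection problem* [1, Section VI-A], in which identifiability is required only for a prescribed fraction of the time. They suggested two rules for choosing the topologies to plan for, without performance guarantees.

In this paper, we ask two questions: (i) Can the logarithmic guarantee be extended to topology selection? (ii) If not, what is the best ratio in terms of the number of topologies? Under a standard complexity assumption, we answer the first question negatively and determine the exponent in the second.

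### A. Related Work

Related work falls into two categories: (1) covering a fraction of a list of scenarios, and (2) lower bounds from agreement tests.

In category (1), topology selection is a chance-constrained covering problem. For such problems, there are hardness results and algorithms that relax the probability constraint [4], [5]. If the topologies are equally likely and each merely forces certain nodes to be monitors, the problem becomes Minimum $k$-Union. Chlamtáč, Dinitz and Makarychev [6] approximate that problem within $O(N^{1/4+\varepsilon})$, which is tight under a conjecture on random hypergraphs. For the closely related Densest $k$-Subgraph problem, Manurangsi [7] excludes a ratio of $n^{1/(\log\log n)^c}$ under the Exponential Time Hypothesis (ETH).

Our lower bound shows that the exponent $1/4$ cannot be retained when a topology leaves a choice of monitors. Our algorithm borrows from the first step of [6] the idea of buying widely useful nodes and then guessing one node of the optimum.

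In category (2), Dinur and Manurangsi [8] proved nearly optimal ETH-hardness for binary constraint satisfaction, in terms of the number of variables. We take from them the use of assignments to random clause subsets, the intersection property (P2) below, and the idea of propagating agreement along disjoint paths. Comparing such assignments by short random fingerprints is in the spirit of distributed PCPs [9]. Our analysis also uses density-maximal subgraphs, as in Tomon's work on robust subdivisions [10], and dependent random choice [11].

### B. Summary of Contributions

Our contributions are:

1) Under randomized ETH, we exclude ratio $N^{1/3-\varepsilon}$ for every fixed $\varepsilon>0$ and fixed rational $\tau\in(0,1)$ (Theorem V.1).

2) We give an unconditional $O(N^{1/3}\log^3N)$-approximation (Theorem IV.3). The two heuristics of [1] can lose a factor $N/12$ (Proposition III.3).

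3) If the time fraction may fall short by $\beta$, where $\beta$ is part of the input, a simple greedy rule achieves ratio $O(\beta^{-1}\log N)$. Under randomized ETH, the exponent of $1/\beta$ is optimal (Corollary VI.1).

Section II states the problem, and Section III collects what we need from earlier work. Sections IV and V present the upper and lower bounds. Section VI treats two variants, and Section VII concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Network Model

We use the model of [1]. There are $N$ undirected graphs $\mathcal G_1,\dots,\mathcal G_N$ on a common set $V$ of $n$ nodes. The network has topology $\mathcal G_t$ for a rational fraction $\tau_t>0$ of the time, where $\sum_t\tau_t=1$.

A placement $M\subseteq V$ *identifies* a topology if the additive metrics of simple paths between distinct nodes of $M$ determine all link metrics. As in [1], a topology may be disconnected, and isolated nodes must be monitors.

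### B. Objective of Topology Selection

The *uptime* of $M$ is the sum of $\tau_t$ over the topologies that $M$ identifies.

**Definition 1.** Given $\tau\in(0,1]$, the *topology selection problem* asks for a smallest placement with uptime at least $\tau$. Its size is denoted by $\mathrm{OPT}$.

### C. Complexity Assumption

*Randomized ETH* states that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m_0$ clauses in time $2^{o(m_0)}$ (cf. [12]). A randomized approximation algorithm must succeed with probability at least $2/3$. We write $[k]=\{1,\dots,k\}$, and $\log$ has base two.

## III. Existing Results and Their Limits

### A. Identifiability Condition

The following is [1, Lemma IV.3], together with the discussion after Corollary V.4 of that paper.

**Theorem III.1.** [1] For each topology, one can compute in polynomial time pairs $(S_i,k_i)$, with $S_i\subseteq V$ and $k_i\le|S_i|$, such that $M$ identifies the topology if and only if $|M\cap S_i|\ge k_i$ for all $i$. Any two sets $S_i$ are disjoint or nested. For a disjoint union of cliques, the condition is that each clique $Q$ contains at least $\min(3,|Q|)$ monitors.

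Let $d_t(M)$ be the least number of nodes that must be added to $M$ to identify $\mathcal G_t$. To *complete* $\mathcal G_t$ is to add such a set of nodes. Algorithm IMMP does this in polynomial time [1, Lemma IV.2]. Given $M$, a node $v$ is *useful* for $t$ if $d_t(M\cup\{v\})=d_t(M)-1$.

**Lemma III.2.** If $M^*$ identifies $\mathcal G_t$, then for every $M$, at least $d_t(M)$ nodes of $M^*$ are useful for $t$.

### B. Frequency-Based Heuristics

The first heuristic in [1] takes topologies in decreasing order of $\tau_t$ until the target is met. The second ranks each topology by the total time fraction of the topologies containing it.

**Proposition III.3.** For every $N$ divisible by four, there is an instance on which the topologies chosen by either heuristic need at least $(N/12)\,\mathrm{OPT}$ monitors.

## IV. A Cube-Root Approximation

Fix an optimal placement $M^*$, and call a topology *good* if $M^*$ identifies it. We assume that $s=|M^*|$ is known. This guess, and one more below, are removed by trying all values and returning the smallest feasible output. Discard all topologies with $d_t(\emptyset)>s$, since none is good. Put

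$$R=\lceil N^{1/3}\rceil,\qquad \Lambda=1+\ln N.$$

The algorithm grows a placement $M$, initially empty. A topology is *settled* if $d_t(M)\le s/N$, and *open* otherwise. Completing all settled topologies at the end costs at most $s$ monitors, so it suffices to settle enough of them.

### A. Saturation

Let $J$ be a set of topologies with positive weights $w_t$, and write $w(J)=\sum_{t\in J}w_t$. The *score* of a node $v$ is the sum of $w_t/d_t(M)$ over the open $t\in J$ for which $v$ is useful. For $\theta>0$, procedure SATURATE$(J,w,\theta)$ repeatedly adds a node of score at least $\theta$ to $M$, updating the scores, until no such node remains.

**Lemma IV.1.**

(i) Any sequence of calls with the same $(J,w,\theta)$ adds at most $\Lambda w(J)/\theta$ nodes in total, even if other nodes are added between calls.

(ii) After a call, the open good members of $J$ have total weight less than $\theta s$.

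### B. Identifying Half of the Good Topologies

Suppose $J$ contains $k$ good topologies. Call $t\in J$ *cheap* if $d_t(M)\le Rs/k$. Every settled topology is cheap.

Algorithm 1 first saturates, so that every node has a small score. If few topologies are cheap at that point, some node of $M^*$ is useful for a family that is rich in good topologies. The algorithm then works inside that family.

**Algorithm 1: HALVE(J, k)**

```
   input : topologies J, integer k with 1 ≤ k ≤ |J|, current placement M
   output: an enlarged M identifying at least k/2 members of J, or failure
1  loop
2      SATURATE(J, 1, R²/s);
3      if at least k/2 members of J are cheap then
4          complete ⌈k/2⌉ of them and return success;
5      fix w_t = 1/d_t(M) for every non-cheap t in J;
6      foreach node v do
7          J_v = {non-cheap t in J for which v is useful};
8          run SATURATE(J_v, w, k/(4s²)) on a copy of M;
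9      if some copy settles at least R/4 members of its J_v then
10         replace M by that copy;
11     else return failure;
```

**Lemma IV.2.** HALVE$(J,k)$ adds at most $14\Lambda Rs$ nodes. It succeeds whenever $J$ contains at least $k$ good topologies.

### C. Arbitrary Time Fractions

Sort the topologies that were not discarded by nonincreasing $\tau_t$, and guess the first index $p$ that is not good. With $L=\lceil\log(2N)\rceil$, define

$$J_0=\{t:t<p\},\qquad J_j=\{t>p:\ 2^{-j}\tau_p<\tau_t\le2^{1-j}\tau_p\}\quad(j\in[L]).$$

If all of these topologies are good, put them all in $J_0$ and omit $\mathcal G_p$ and the other classes.

The algorithm performs $3L$ rounds, each with two steps:

1) Let $J_j'$ be the set of open members of $J_j$, for $j=0,\dots,L$.
2) For each $j$ in turn, try HALVE$(J_j',k)$ on a copy of $M$ for every $k\le|J_j'|$. Keep the result for the largest successful $k$, if any.

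Finally, it completes $\mathcal G_p$ and every settled topology.

**Theorem IV.3.** Topology selection has a deterministic polynomial-time $O(N^{1/3}\log^3N)$-approximation.

*Complexity:* SATURATE makes at most $n$ additions, and HALVE runs its loop at most $N+1$ times. There are $O(nN)$ guesses. The algorithm therefore makes polynomially many calls to IMMP.

## V. A Matching Lower Bound

Our main result excludes a smaller exponent, even if an additional factor depending on $n$ is allowed.

**Theorem V.1.** Assume randomized ETH. For every $\varepsilon\in(0,1/3)$ there is a constant $c$ such that, for every fixed rational $\tau\in(0,1)$, no randomized polynomial-time algorithm approximates topology selection within

$$N^{1/3-\varepsilon}\cdot n^{1/(\log\log n)^c}.$$

This holds even if every topology is a disjoint union of cliques.

The reduction has $K$ blocks of clauses, $K^2$ consistency tests, and $K$ possible outcomes per test. Each outcome becomes a topology. A satisfying assignment identifies $K^2$ of these $K^3$ topologies with $O(K)$ monitors. Without one, nearly $K^2$ monitors are needed.

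### A. Starting Point and Parameters

We use the quasi-linear PCP theorem (see also [8, Theorem 6]).

**Theorem V.2.** [13], [14] There are $\eta>0$, a positive integer $c_0$, and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to 3-CNF formulas $\Phi$ with $m=O(m_0\log^{c_0}m_0)$ clauses, with the following property. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment violates more than $\eta m$ clauses of $\Phi$.

By repeating all clauses equally often, we may assume $m\ge m_0$. Fix the constants

$$\gamma=\varepsilon/4,\qquad\delta=\varepsilon/20,\qquad q=2\lceil8/\varepsilon\rceil,$$

an integer $\ell$ with $(1+\gamma)^\ell\ge4/\delta$, and $\lambda=4\ell q$. Set

$$\alpha=\lceil\log m\rceil^{-(c_0+1)},\qquad r=\alpha^{-2\lambda},\qquad f=\lambda r,\qquad K=2^{\lfloor m/r^4\rfloor}.$$

Then $\alpha m=o(m_0)$ and $K\le2^{\alpha m}$. The numbers $r$ and $f$ are polylogarithmic in $m$, while every fixed positive power of $K$ grows faster than any polynomial in $m$. Throughout, $m$ is sufficiently large.

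### B. Construction

All random choices are independent.

*1) Blocks and labels:* For each *block* $i\in[K]$, form a set $C_i$ by including each clause of $\Phi$ with probability $\alpha$. Let $X_i$ be the set of variables in these clauses. A *label* $u$ consists of a block $\pi(u)$ and an assignment $\sigma_u$ to $X_{\pi(u)}$ that satisfies $C_{\pi(u)}$.

*2) Tests:* For each *test* $e\in[K^2]$, choose a uniformly random set $P_e$ of $q$ blocks, and put $Y_e=\bigcap_{i\in P_e}X_i$. Choose a uniformly random function $h_e:\{0,1\}^{Y_e}\to[K]$. When $\pi(u)\in P_e$, we write $h_e(u)$ for $h_e(\sigma_u|_{Y_e})$.

An *outcome* is a pair $(e,y)\in[K^2]\times[K]$. It determines $q$ disjoint sets of labels,

$$A_{e,y,i}=\{u:\pi(u)=i,\ h_e(u)=y\},\qquad i\in P_e.$$

A set $W$ of labels *covers* $(e,y)$ if it meets all $q$ sets. The outcome has a *collision* in $W$ if two labels of $W$, taken from two different sets $A_{e,y,i}$, have the same restriction to $Y_e$.

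*3) Topologies:* The node set has three nodes for every label, and $K^2$ spare nodes. For each outcome, the topology $\mathcal G_{e,y}$ consists of $q+1$ disjoint cliques: one on the nodes of each $A_{e,y,i}$, and one on all remaining nodes. If some $A_{e,y,i}$ is empty, $\mathcal G_{e,y}$ is instead the graph with no links.

Let $\kappa=\min(\tau,1-\tau)/2$, and give each $\mathcal G_{e,y}$ the time fraction $\kappa/K^3$. Add the complete graph with fraction $\tau-\kappa/K$, and the graph with no links with fraction $1-\tau-\kappa+\kappa/K$. These fractions are positive and sum to one. After merging identical topologies, $N\le K^3+2$.

**Lemma V.3.** With probability $1-o(1)$, all of the following hold.

- **(P1)** $|C_i|\le6\alpha m$ for every block $i$.
- **(P2)** For any pairwise disjoint sets $I_1,\dots,I_r$ of at most $\lambda$ blocks each, at most $\eta m/r^2$ clauses lie outside $\bigcup_{j=1}^r\bigcap_{i\in I_j}C_i$. An intersection over no blocks contains all clauses.
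- **(P3)** Any two distinct blocks occur together in at most $m$ tests.
- **(P4)** For every set $B$ of at most $K^{1-\varepsilon/2}$ blocks, at most $K/8$ tests have $|P_e\cap B|\ge q/2$.
- **(P5)** Every set $W$ of at most $K^{2-\varepsilon}$ labels covers at most $K^2/4$ outcomes that have no collision in $W$.

### C. From a Small Placement to an Assignment

In this subsection, assume (P1)–(P5), and suppose that a set $W$ of at most $K^{2-\varepsilon}$ labels covers at least $K^2/2$ outcomes.

By (P5), at least $K^2/4$ outcomes have a collision. For each such outcome $(e,y)$, join one colliding pair by an edge, and say that this edge *uses* the blocks in $P_e$. This gives a loopless multigraph on $W$. The edges at a label $u$ come from distinct tests, because $y=h_e(u)$. Hence (P3) gives

$$\text{for each block } i\ne\pi(u),\text{ at most } m \text{ edges at } u \text{ use } i. \tag{1}$$

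Let $E(X)$ count the edges inside $X\subseteq W$. Choose a nonempty $W_0\subseteq W$ maximizing $E(W_0)/|W_0|^{1+\gamma}$, and let $H$ be the multigraph induced on $W_0$. The maximum is at least

$$\tfrac14K^{2-(2-\varepsilon)(1+\gamma)}=\tfrac14K^{\varepsilon/2+\varepsilon^2/4}\ge K^{10\delta}.$$

With $E_0=E(W_0)$ and $\mu(X)=|X|/|W_0|$, we obtain

$$E_0\ge K^{10\delta}|W_0|,\qquad E(X)\le\mu(X)^{1+\gamma}E_0\quad\text{for all }X\subseteq W_0. \tag{2}$$

A walk in $H$ *avoids* a set $F$ of blocks if none of its edges uses a block of $F$. Short walks reach many labels even when some blocks are forbidden.

**Lemma V.4.** Let $|F|\le K^{3\delta}$, and let $u\in W_0$ with $\pi(u)\notin F$. The set $X$ reachable from $u$ by walks of length at most $\ell$ avoiding $F$ has $\mu(X)\ge K^{-\delta}$.

**Definition 2.** Labels $u,v\in W_0$ from distinct blocks are *$j$-linked* if, for every set $F$ of at most $f$ blocks other than $\pi(u)$ and $\pi(v)$, some walk from $u$ to $v$ of length at most $j$ avoids $F$.

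**Lemma V.5.** There are $r$ labels in $W_0$, from distinct blocks, that are pairwise $4\ell$-linked.

A variable keeps its value along a walk if it belongs to every block that the walk uses. Linked labels are joined by many walks, so they agree on almost all common variables.

**Lemma V.6.** Some assignment violates at most $\eta m$ clauses of $\Phi$.

### D. The Gap

**Lemma V.7.** If $\Phi$ is satisfiable, then $\mathrm{OPT}\le3K+3$. If every assignment violates more than $\eta m$ clauses and (P1)–(P5) hold, then every placement of at most $K^{2-\varepsilon}$ monitors has uptime less than $\tau-\kappa/(2K)$.

The instance has size $2^{o(m_0)}$, and Theorem V.1 follows from this gap.

*Remark:* Disjoint unions of cliques arise in the communication-range model evaluated in [1], whenever nodes gather in tight groups that are far apart.

## VI. Relaxed and Restricted Variants

### A. Allowing a Shortfall in Uptime

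An operator may accept uptime $\tau-\beta$ in place of $\tau$. Relaxations of this kind are known to help in chance-constrained covering [5]. Our construction limits how much they can help here.

**Corollary VI.1.** Given $\beta\in(0,\tau)$, one can find in polynomial time a placement with uptime at least $\tau-\beta$ and at most $(1+\Lambda/\beta)\,\mathrm{OPT}$ monitors. Under randomized ETH, with $\beta$ part of the input, this factor cannot be replaced by $O(\beta^{-(1-\varepsilon)}\Lambda^{b})$ for any constants $\varepsilon\in(0,1)$ and $b\ge0$.

### B. Connected Networks

The hardness does not depend on the network being partitioned.

**Corollary VI.2.** Theorem V.1 also holds with "a disjoint union of cliques" replaced by "2-vertex-connected".

## VII. Conclusion

Keeping a dynamic network identifiable at all times admits a logarithmic approximation. We have shown that, under randomized ETH, keeping it identifiable for any fixed smaller rational fraction of the time has approximation threshold $N^{1/3}$. The threshold is expressed in the number of topologies. Our hard instances can have many more nodes than topologies, and we do not determine the best ratio in terms of the number of nodes.

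## Appendix: Proofs

### A. Proofs for Section III

*Proof of Lemma III.2.* By Theorem III.1, $M$ identifies $\mathcal G_t$ exactly when $V\setminus M$ has at most $|S_i|-k_i$ nodes in each $S_i$. These upper bounds define a laminar matroid. The identifying placements are therefore the spanning sets of its dual, and in the dual, $d_t(M)=\operatorname{rank}(V)-\operatorname{rank}(M)$.

Extend a maximal independent subset of $M$ to a basis using nodes of the spanning set $M^*$. This adds $d_t(M)$ nodes. Each lies outside the span of $M$ and is thus useful. ∎

*Proof of Proposition III.3.* Let $k=N/2$, $V=[2k+1]$ and $\tau=1/3$. For each $t\in[k]$, create two topologies:

- node $t$ is isolated and the other nodes form a clique, with time fraction $2/(3k)$;
- all links except $\{k+t,2k+1\}$ are present, with time fraction $1/(3k)$.

No topology contains another, so the two heuristics coincide. They choose $k/2$ topologies of the first kind, whose isolated nodes force $k/2$ monitors. The topologies of the second kind are 3-vertex-connected, so any three nodes identify all of them [1, Section V-B]. Hence $\mathrm{OPT}\le3$, and the ratio is at least $k/6=N/12$. ∎

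### B. Proofs for Section IV

*Proof of Lemma IV.1.* When a node is added, charge each term $w_t/d_t(M)$ of its score to $t$. The denominators charged to one topology are distinct integers in $(s/N,s]$, whose reciprocals sum to at most $1+\ln N$. The total charge is thus at most $\Lambda w(J)$. Each added node accounts for at least $\theta$, which proves (i).

After a call, the scores of the nodes of $M^*$ sum to less than $\theta s$. By Lemma III.2, each open good $t\in J$ contributes at least $w_t$ to this sum. This proves (ii). ∎

*Proof of Lemma IV.2.* By Lemma IV.1(i), all executions of line 2 together add at most $\Lambda Ns/R^2\le\Lambda Rs$ nodes. Line 4 adds at most $Rs$.

Non-cheap topologies are open, so $w(J_v)$ is at most the score of $v$ after line 2. This score is less than $R^2/s$. Each execution of line 10 therefore adds at most

$$\Lambda\cdot\frac{R^2}{s}\cdot\frac{4s^2}{k}=\frac{4\Lambda R^2s}{k}$$

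nodes. It makes at least $R/4$ further topologies cheap, and it is reached only while fewer than $k/2$ are cheap. If $k\le R$, it is never reached, because $d_t(M)\le s$ makes every member of $J$ cheap. Otherwise it is executed at most $2k/R+1\le3k/R$ times, adding at most $12\Lambda Rs$ nodes. The total is at most $14\Lambda Rs$.

Now suppose that $J$ has at least $k$ good members and that line 5 is reached. More than $k/2$ good members are non-cheap. By Lemma III.2, each such $t$ belongs to $J_v$ for at least $1/w_t$ nodes $v\in M^*$. Averaging over $M^*$ gives a node $v$ for which the good members of $J_v$ have weight greater than $k/(2s)$.

After line 8 for this $v$, the open good members of $J_v$ have weight less than $k/(4s)$, by Lemma IV.1(ii). So weight greater than $k/(4s)$ has been settled. Every $w_t$ is less than $k/(Rs)$, and hence more than $R/4$ members have been settled. The procedure does not fail. ∎

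*Proof of Theorem IV.3.* Consider the correct guesses. The number of monitors is at most

$$3L(L+1)\cdot14\Lambda Rs+2s=O(N^{1/3}\log^3N)\,s.$$

It remains to check the uptime. If $J_j'$ has $g$ good members, Lemma IV.2 shows that the round settles at least $g/2$ members of $J_j'$. All members of $J_0$ are good, so all are settled after $3L$ rounds. If $p$ does not exist, we are done.

Otherwise, let $T$ be the total time fraction of the good members of $J_1\cup\dots\cup J_L$. Let $D$ be $T$ minus the time fraction of the settled members of this union. The open good members have total fraction at least $D$, and fractions within a class differ by a factor of at most two. Thus a round that starts with $D>0$ decreases $D$ by at least $D/4$. Initially $D\le N\tau_p$, and $D$ never increases. At the end,

$$D\le(3/4)^{3L}N\tau_p\le\tau_p/2.$$

Since $\mathcal G_p$ is also completed, our uptime is at least $\sum_{t<p}\tau_t+T+\tau_p/2$. The topologies $t>p$ in no class have total fraction at most $N2^{-L}\tau_p\le\tau_p/2$, and $\mathcal G_p$ is not good. The uptime of $M^*$ is therefore at most the same quantity. ∎

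### C. Proofs for Section V

*Proof of Lemma V.3.* We use the standard Chernoff bound $\Pr[Z\ge x]\le2^{-x}$ for a binomial variable $Z$ and $x\ge6\,\mathbb E Z$.

*(P1).* The failure probability is at most $K2^{-6\alpha m}=o(1)$. When (P1) holds, there are at most $K2^{18\alpha m}\le2^{19\alpha m}$ labels.

*(P2).* Fix $I_1,\dots,I_r$. By disjointness, a given clause lies outside the union with probability at most

$$(1-\alpha^\lambda)^r\le\exp(-\sqrt r)\le\eta/(6r^2).$$

Different clauses are independent, so this tuple fails with probability at most $2^{-\eta m/r^2}$. There are at most $(K+1)^{\lambda r}=2^{O(m/r^3)}$ tuples, and a union bound applies.

*(P3).* The expected number of tests containing two given blocks is at most $q^2$. The failure probability is at most $K^22^{-m}=o(1)$.

*(P4).* For a fixed $B$, a test has $|P_e\cap B|\ge q/2$ with probability at most $2^qK^{-\varepsilon q/4}\le K^{-3}$. The probability that at least $K/8$ tests do so is at most $(K^2K^{-3})^{K/8}=K^{-K/8}$. Take a union bound over at most $2^K$ sets $B$.

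*(P5).* Fix the sets $C_i$ and $P_e$ so that (P1) and (P4) hold. Only the functions $h_e$ remain random. Fix $W$, and call a block *heavy* if it has more than $K^{1-\varepsilon/2}$ labels in $W$. There are at most $K^{1-\varepsilon/2}$ heavy blocks. By (P4), tests with at least $q/2$ heavy blocks account for at most $K^2/8$ outcomes. In every other test, designate $q/2$ blocks that are not heavy.

Put $j=K^2/8$. A *witness* consists of $j$ distinct outcomes of these other tests and, for each outcome, one label of $W$ from each designated block of its test. We require that all the label choices made for the same test $e$ have distinct restrictions to $Y_e$. This definition does not involve the functions $h_e$. A witness is *realized* if $h_e(u)=y$ for every label $u$ chosen for an outcome $(e,y)$.

If $W$ covers $j$ outcomes of these tests without collisions, some witness is realized. Indeed, the restrictions chosen for one outcome differ because there is no collision. Those chosen for different outcomes of one test differ because their hash values differ.

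There are at most $\big(K^3K^{(1-\varepsilon/2)q/2}\big)^j$ witnesses. Each prescribes $jq/2$ independent hash values, so it is realized with probability $K^{-jq/2}$. Some witness is thus realized with probability at most

$$K^{(3-\varepsilon q/4)j}\le K^{-K^2/8}.$$

There are at most $2^{mK^{2-\varepsilon}}=2^{o(K^2)}$ choices of $W$, and a union bound completes the proof. ∎

*Proof of Lemma V.4.* Let $B_j$ be the set reachable in at most $j$ steps avoiding $F$, and let $\mu_j=\mu(B_j)$. An edge uses the blocks of both its endpoints, so no label in $B_j$ has its block in $F$.

By (2), the number of edges of $H$ meeting $B_j$ is at least

$$E_0-(1-\mu_j)^{1+\gamma}E_0\ge\mu_jE_0.$$

By (1) and (2), at most $m|F||B_j|\le mK^{-7\delta}\mu_jE_0\le\mu_jE_0/2$ of them use a block of $F$. The others lie inside $B_{j+1}$. Applying (2) again gives $\mu_{j+1}^{1+\gamma}\ge\mu_j/2$.

Thus $x_j=-\log\mu_j$ satisfies $x_{j+1}\le(x_j+1)/(1+\gamma)$. Since $x_0\le2\log K$,

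$$x_\ell\le\frac{2\log K}{(1+\gamma)^\ell}+\frac1\gamma\le\frac\delta2\log K+\frac1\gamma\le\delta\log K.\qquad∎$$

*Proof of Lemma V.5.* By (2), some label has degree at least $K^{10\delta}$ in $H$. By (1), its neighbors include a set $Z$ of $z\ge K^{10\delta}/m\ge K^{9\delta}$ labels from distinct blocks. Let $\Gamma$ be the graph on $Z$ whose edges are the $2\ell$-linked pairs. Let $\rho$ be the probability that two independent uniform elements of $Z$ are adjacent in $\Gamma$.

We first show that $\rho\ge a^{-2}$, where $a=\lfloor K^\delta\rfloor+1$. For each nonadjacent pair of distinct labels $u,v$, fix a set $F_{uv}$ showing that they are not $2\ell$-linked. Draw $u_1,\dots,u_a$ independently and uniformly from $Z$. Except with probability at most $(a^2+a^3f)/z<1/2$, the samples are distinct, and no sample has its block in the set $F_{uv}$ of two other samples.

In that event, two samples must be adjacent. Otherwise, let $F$ be the union of all the sets $F_{u_iu_j}$. It has size at most $a^2f\le K^{3\delta}$ and contains the block of no sample. Lemma V.4 gives $a$ reachable sets, each of measure at least $K^{-\delta}>1/a$. Two of them intersect. This yields a walk of length at most $2\ell$ between two samples that avoids $F$, contrary to the choice of their set $F_{u_iu_j}$. Hence $\binom a2\rho\ge1/2$, and $\rho\ge a^{-2}$.

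Next, draw two independent uniform elements of $Z$, and let $Z'$ be their common neighborhood in $\Gamma$. By convexity,

$$\mathbb E|Z'|=\sum_{u\in Z}\big(\deg_\Gamma(u)/z\big)^2\ge\rho^2z\ge K^{5\delta}/16.$$

Call a pair *weak* if it has at most $f$ common neighbors in $\Gamma$. A weak pair lies in $Z'$ with probability at most $(f/z)^2$, so the expected number of weak pairs in $Z'$ is at most $f^2/2$. Delete one label from each. For some choice of $Z'$, at least $K^{5\delta}/16-f^2/2\ge r$ labels remain.

Let $u,v$ be two remaining labels, and let $F$ be as in Definition 2. They have more than $f$ common neighbors in $\Gamma$, all from distinct blocks. Choose one, $v'$, with $\pi(v')\notin F$. There are walks from $u$ to $v'$ and from $v'$ to $v$, each of length at most $2\ell$ and avoiding $F$. So $u$ and $v$ are $4\ell$-linked. ∎

*Proof of Lemma V.6.* Let $U$ be the set of $r$ labels from Lemma V.5. For each pair $u,v\in U$, we choose $r$ walks from $u$ to $v$, each of length at most $4\ell$. Let $I_j^{uv}$ be the set of blocks used by the $j$-th walk, other than $\pi(u)$ and $\pi(v)$. It has size at most $4\ell q=\lambda$. Since $f=\lambda r$, each walk can be chosen to avoid all the earlier sets for that pair. Thus $I_1^{uv},\dots,I_r^{uv}$ are pairwise disjoint.

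Call a clause *safe* if:

- it belongs to $C_{\pi(u)}$ for some $u\in U$; and
- for every pair $u,v\in U$, it belongs to $\bigcap_{i\in I_j^{uv}}C_i$ for some $j$.

Apply (P2) to the $r$ singletons $\{\pi(u)\}$, and once for each pair. At most $\big(1+\binom r2\big)\eta m/r^2\le\eta m$ clauses are unsafe.

Let $x$ be a variable of a safe clause, and suppose that two labels $u,v\in U$ both assign $x$. Take the walk provided by the second condition. Every block $i$ used by this walk has $x\in X_i$: either $C_i$ contains the clause, or $i\in\{\pi(u),\pi(v)\}$. Hence $x\in Y_e$ for the test $e$ of every edge on the walk. The endpoints of each edge agree on $Y_e$, so $\sigma_u(x)=\sigma_v(x)$.

Give each variable of a safe clause this common value, and set the other variables arbitrarily. On the variables of any safe clause, the result agrees with some $\sigma_u$ that satisfies the clause. All safe clauses are therefore satisfied. ∎

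*Proof of Lemma V.7.* A satisfying assignment restricts to one label in each block. Place monitors at the $3K$ nodes of these labels and at three spare nodes. For each test $e$, the chosen labels of the blocks in $P_e$ have a common hash value $y$. Every clique of $\mathcal G_{e,y}$ then has at least three monitors. The complete graph is also identified, so the uptime is at least

$$\tau-\kappa/K+K^2\cdot\kappa/K^3=\tau.$$

For the second claim, let $|M|\le K^{2-\varepsilon}$. Since $|M|<n$, the graph with no links is not identified. Let $W$ be the set of labels with a node in $M$, so that $|W|\le|M|$. If $M$ identifies $\mathcal G_{e,y}$, every clique has a monitor, and so $W$ covers $(e,y)$. By Lemma V.6 and the assumption on $\Phi$, the set $W$ covers fewer than $K^2/2$ outcomes. The uptime is thus less than $\tau-\kappa/K+\kappa/(2K)$. ∎

*Proof of Theorem V.1.* Apply Theorem V.2 and then the construction, rejecting at once if (P1) fails. Otherwise, the labels, hash tables and topologies can be written down in time $2^{O(\alpha m)}=2^{o(m_0)}$.

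We have $\sqrt m\le\log K\le\log n\le m$. Since $r$ is polylogarithmic in $m$, a large enough $c=c(\varepsilon)$ gives

$$\frac{\log n}{(\log\log n)^c}\le\frac{m}{(\frac12\log m)^c}\le\varepsilon\log K.$$

The ratio in the theorem is therefore at most $(K^3+2)^{1/3-\varepsilon}K^\varepsilon=O(K^{1-2\varepsilon})$.

Suppose that a polynomial-time algorithm achieves this ratio. Run it, and accept if it returns a feasible placement of at most $K^{2-\varepsilon}$ monitors. If the input formula is satisfiable, a successful run returns $O(K^{2-2\varepsilon})$ monitors by Lemma V.7, so we accept with probability at least $2/3-o(1)$. If it is unsatisfiable, we accept with probability $o(1)$, by Lemmas V.3 and V.7. A constant number of repetitions decides satisfiability with bounded error in time $2^{o(m_0)}$, contradicting randomized ETH. ∎

### D. Proofs for Section VI

*Proof of Corollary VI.1.* Guess $s$ and discard topologies as in Section IV. Run SATURATE on all remaining topologies with $w_t=\tau_t$ and $\theta=\beta/s$. By Lemma IV.1, it adds at most $\Lambda s/\beta$ nodes and leaves open good topologies of total fraction less than $\beta$. Completing the settled topologies adds at most $s$ nodes.

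For the lower bound, use the construction with $\varepsilon/3$ in place of $\varepsilon$, and set $\beta=\kappa/(2K)$. On a satisfiable formula, the improved algorithm would reach uptime $\tau-\beta$ with $O(K^{2-\varepsilon}\log^bK)\le K^{2-\varepsilon/3}$ monitors. On an unsatisfiable formula, Lemmas V.3 and V.7 exclude such a placement with probability $1-o(1)$. Conclude as in Theorem V.1. ∎

*Proof of Corollary VI.2.* Add two hub nodes, adjacent to each other and to all other nodes in every topology. Every topology becomes 2-vertex-connected.

By [3] (see [1, Section III-A]), a placement identifies such a graph exactly when it has at least three monitors and the extended graph is 3-vertex-connected. The extended graph has two virtual nodes, each adjacent to all monitors.

An original clique with no monitor is separated from the virtual nodes by the two hubs. So every original clique, including every singleton, still needs a monitor. This is all that the second part of Lemma V.7 uses.

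Conversely, suppose that both hubs and at least one node of each original clique are monitors. If both hubs are deleted, every clique remains attached to both virtual nodes. If any other two nodes are deleted, a surviving hub is adjacent to all remaining nodes. The placement therefore identifies the topology. The first part of Lemma V.7 now holds with $3K+5$ monitors, and the rest of the proof is unchanged. ∎
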